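# The Limits of Solvability for Inductive Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plotkin (1971) asked for the simplest set of clauses that generalizes $n$ ground observations and is consistent with them. His unsolvability theorem says that no algorithm finds it. We sharpen that theorem in two ways. Vocabularies are finite, have a constant, and have no equality; $p$ and $q$ denote the greatest arities of their predicate and function symbols.

First, the problem has no non-trivial approximation. If $pq\ge2$ then, for each $n\ge2$, no algorithm distinguishes data which one clause explains from data which need $n$ clauses. If $pq\le1$ the problem is solvable.

Secondly, we find where unsolvability begins when $p\ge1$ and $q\ge2$. For at most $n$ observations, each with at most $m$ literals of evidence and background, the problem is solvable iff $(n-1)m\le1$. Under the three further restrictions that Plotkin considered, and given two predicate symbols of positive arity, it is solvable iff $(n-2)m\le2$.

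The main step shows that it is undecidable whether a definite clause of three literals implies a ground definite clause of two.

## INTRODUCTION

A law generalized from observations may contradict those same observations. Plotkin (1971) therefore required hypotheses to be consistent with the data, and called the search for the simplest such hypothesis problem $J$. His theorem 2 confines the search to finitely many candidates. His theorem 3 says that the problem is nevertheless unsolvable. As stated, it does not bound the number of observations, their size or their vocabulary, and it leaves room for good approximate solutions.

The closest later results concern implication between clauses. Schmidt-Schauß (1988) proved that implication is decidable when the implying clause has two literals and undecidable when it has four. He also proved that satisfiability is undecidable for two clauses of two literals together with two ground units. Marcinkowski and Pacholski (1992) proved undecidability for an implying Horn clause of three literals; their statement does not bound the length of the implied clause. Hanschke and Würtz (1993) need only one rule of two literals, but their fact and goal contain variables. Kietz (1993) and Gottlob, Leone and Scarcello (1999) give complexity bounds for decidable, function-free problems of induction.

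These results do not settle the small cases of problem $J$. There the clauses cannot be chosen freely, and the few ground literals available must both generate a clause and refute it. Our main construction strengthens the theorem of Marcinkowski and Pacholski so that one ground fact suffices. We use it, and two other constructions, to obtain the largest possible gap in the number of clauses and the three boundaries stated in the abstract.

The first part below states the problem. The second proves the negative results. The third gives the matching algorithms.

## PHILOSOPHY

### Observations and their explanation

A *vocabulary* $V$ is a finite set of predicate and function symbols, including a constant $a$. Equality is not built in. We write $p$ and $q$ for the greatest arities of its predicate symbols and its function symbols.

The *data* consist of distinct ground literals $f_1,\dots,f_n$, the facts, and conjunctions of ground literals $e_1,\dots,e_n$ and $Th$, the evidence and the background. The pair $(e_i,f_i)$ is an *observation*. The conjunction $K$ of all these literals must be consistent, and $f_i$ must not occur in $e_i\wedge Th$.

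Let $C_i$ be the clause $e_i\wedge Th\to f_i$. A clause $E$ *subsumes* $D$ if $E\sigma\subseteq D$ for some substitution $\sigma$. It *covers* observation $i$ if it subsumes $C_i$.

*Definition.* A set $H$ of clauses is *admissible* if every observation is covered by one of its members and $H\wedge K$ is consistent. Its *complexity* is the number of its clauses. Its *power* is the sum, over its clauses, of the numbers of observations they cover. A *solution* is an admissible set which has least complexity, then greatest power, and then is minimally general relative to $Th$. Problem $J$ is to find a solution.

The set $\{C_1,\dots,C_n\}$ is always admissible. Complexity $n$ therefore means that generalization has saved nothing. Our negative results do not depend on how ties in complexity and power are broken.

### Bounds on the data

Let $J(n,m)$, for $n\ge1$ and $m\ge0$, be problem $J$ restricted to at most $n$ observations, with at most $m$ literals in each $e_i\wedge Th$.

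Plotkin noted that his theorem survives three restrictions: $Th$ is empty, all facts have the same predicate symbol $F$, and $F$ does not occur in the evidence. We call such data *separated*, and write $J^*(n,m)$ for $J(n,m)$ on separated data. We shall often use the following remark.

S. For separated data, no clause consistent with $K$ covers two observations whose facts have opposite signs.

Indeed, a clause covering both has no $F$-literal, so it subsumes the negation of the evidence.

### Least generalizations

For ground terms with the same leading symbol put
$$g(t_1,\dots,t_k)\sqcap g(u_1,\dots,u_k)=g(t_1\sqcap u_1,\dots,t_k\sqcap u_k).$$
If the leading symbols differ, $t\sqcap u$ is a variable $z_{t,u}$ reserved for that ordered pair. Extend $\sqcap$ argumentwise to literals with the same sign and predicate symbol. We use two results of Plotkin.

G1 (Plotkin 1970). Every finite non-empty set $S$ of clauses has a computable least generalization $\inf S$. A clause subsumes all members of $S$ iff it subsumes $\inf S$. For ground $C$ and $D$, one may take $\inf\{C,D\}$ to be the set of all defined $L\sqcap L'$ with $L\in C$ and $L'\in D$.

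G2 (Plotkin 1971, theorem 2). Consider the admissible sets whose members have the form $\inf S$ with $\emptyset\ne S\subseteq\{C_1,\dots,C_n\}$. Any one of them with least complexity, and then greatest power, is a solution.

## MATHEMATICS: SMALL UNSOLVABLE CASES

We give each construction over a smallest vocabulary. A symbol of greater arity serves equally well if its surplus places are filled with $a$. This padding commutes with $\sqcap$ and preserves refutations, and a model extends by ignoring the surplus places.

To *observe* a ground clause *at* one of its literals is to take that literal as the fact and the complements of the others as the evidence. In all our constructions $Th$ is empty and no atom occurs twice in the data, so the conditions on data are met.

### Recovering a clause from its instances

We begin with a monadic predicate symbol $P$, a binary function symbol $g$ and the constant $a$. A second monadic predicate symbol $F$ is added for separated data.

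It is standard that a clause can be recovered from an instance in which its variables are replaced by new constants (see Nienhuys-Cheng and de Wolf 1997). We need a version that uses only one constant.

Put $s(t)=g(a,t)$. Let $N$ be a power of two, and put
$$o=s^N(a),\qquad [t,u]=s^N(g(t,u)),\qquad \langle t_1,\dots,t_k\rangle=[t_1,[t_2,\dots[t_k,o]\dots]].$$
A term $[t,u]$ is a *pair*. A *name* is a term $s^k(a)$ with $k<N$ a power of two. Its *height* is $k$. Pairs and $o$ have height $N$. Names, $o$ and pairs are different from one another, and a tuple determines its length and its entries.

A term is *coded* if it is built from variables, names and $o$ by pairing. It is *pure* if no name is used in building it. The same words apply to clauses. A *naming* of a pure clause replaces its variables by distinct names. The number of variables in our clauses will not depend on $N$, so we can always choose $N$ large enough to supply the names needed.

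*Lemma* 1

Let $\theta$ be a naming of a pure clause $C$. Let $D$ be a ground coded clause built without the names used by $\theta$. Let $\sigma$ be a ground substitution such that each $x\sigma$ is $o$, a pair, or a name at least as high as $x\theta$. Then every clause subsuming both $C\theta$ and $D$ subsumes $C\sigma$. In particular it subsumes every pure ground instance of $C$.

*Proof.* Let $t$ range over ground coded terms using only names of $\theta$, and $u$ over those using none of them. Let $t^*$ be built like $t$, with $x\sigma$ in place of each name $x\theta$. If $t$ has height $k$, then $t^*$ has the form $s^k(\cdots)$. By G1 it suffices to find one substitution $\mu$ with $(t\sqcap u)\mu=t^*$ for all $t$ and $u$.

We have $o\sqcap o=o$ and $[t_1,t_2]\sqcap[u_1,u_2]=[t_1\sqcap u_1,t_2\sqcap u_2]$. In every other case let $k$ be the smaller height, and write $t=s^k(t')$ and $u=s^k(u')$. Exactly one of $t',u'$ is $a$, so $t\sqcap u=s^k(z_{t',u'})$.

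The other of $t',u'$ determines $k$. If it is $s^d(a)$, then $d$ is the difference of two distinct powers of two, and $k$ is the smaller of them. Otherwise it is $s^{N-k}(g(v,w))$ with $v\ne a$, from which $N-k$ can be read.

Thus $z_{t',u'}$ determines $k$ and $t$. Define $\mu$ on it by $s^k(z_{t',u'}\mu)=t^*$. The required equation follows by induction on $t$. ∎

### Halting expressed by one rule and one fact

We represent computations by triangles, as in the trellis automata of Čulík, Gruska and Salomaa (1984). Folding a term into a grid by equating subterms is familiar from tree automata with equality constraints (Comon *et al.* 2007).

Let $M$ be a Turing machine started on a blank two-way tape. Attach the state to the scanned symbol, so that the next content of each square is a function $\varphi$ of three adjacent symbols. Arrange that $M$ halts iff a certain symbol $h$, absent initially, appears.

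Take new symbols $\lambda,\eta,\rho$. Here $\eta$ stands for the initially scanned square, and $\lambda$ and $\rho$ both stand for the blank. Define a partial binary function $\delta$ as follows.

(1) On $\lambda\lambda$, $\lambda\eta$, $\eta\rho$, $\rho\rho$, and on any two of the original symbols, $\delta$ gives a new symbol recording the two symbols represented.

(2) On such records, $\delta((x,y),(y,z))=\varphi(x,y,z)$.

Let $D(1,i)$ be $\lambda$, $\eta$ or $\rho$ according as the integer $i$ is negative, zero or positive. Put $D(t+1,i)=\delta(D(t,i),D(t,i+1))$. The odd rows of $D$ represent the successive configurations of $M$, up to a shift. So $M$ halts iff $h$ occurs in $D$.

Take one more symbol $b$, and represent all these symbols by distinct pure ground terms. Let $\Delta$ be a tuple listing first $\langle b,b,\eta\rangle$, then $\langle b,b,\lambda\rangle$, $\langle b,b,\rho\rangle$ and all triples $\langle c_1,c_2,\delta(c_1,c_2)\rangle$.

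*Definition.* The term $\pi_0=\langle b,o,o\rangle$ is a *pyramid*. If $\pi=\langle c_1,x,w\rangle$ and $\pi'=\langle c_2,w,y\rangle$ are pyramids and $\langle c_1,c_2,c\rangle$ is in $\Delta$, then $\langle c,\pi,\pi'\rangle$ is a pyramid. There are no others. The first entry of a pyramid is its *apex*.

*Lemma* 2

$M$ halts iff some pyramid has apex $h$.

*Proof.* Put $\pi(0,i)=\pi_0$ and
$$\pi(t+1,i)=\langle D(t+1,i),\pi(t,i),\pi(t,i+1)\rangle.$$
These terms are pyramids. We show by induction that every pyramid is one of them.

Suppose that $\pi(t,i)$ and $\pi(t',i')$ are combined. Their shared entry $w$ forces $t=t'$. If $t=0$, the result is some $\pi(1,j)$.

If $t\ge1$, the term $\pi(t,i)$ determines, and is determined by, the word $D(1,i)\cdots D(1,i+t-1)$. The shared entry makes the two words overlap in $t-1$ letters, forming a word of length $t+1$. Its two-letter factors are among $\lambda\lambda,\lambda\eta,\eta\rho,\rho\rho$. (For $t=1$ this holds because $\delta$ is defined on the two apexes.) Every such word occurs in the first row, say from position $j$. The two pyramids are then $\pi(t,j)$ and $\pi(t,j+1)$, and the result is $\pi(t+1,j)$. ∎

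We now merge three rules by running them in separate components, a product device like that of Gottlob and Papadimitriou (2003). The rules build a pyramid, rotate $\Delta$, and read off an apex. Let $k$ be the length of $\Delta$. In the following terms every letter on the right is a variable, and each dash is a new variable.

$$\begin{aligned}
t_0&=\langle\,\langle c,\langle c_1,x,w\rangle,\langle c_2,w,y\rangle\rangle,\ \langle r_2,\dots,r_k,r_1\rangle,\ c'\,\rangle\\
t_1&=\langle\langle c_1,x,w\rangle,-,-\rangle\\
t_2&=\langle\langle c_2,w,y\rangle,-,-\rangle\\
t_3&=\langle-,\langle\langle c_1,c_2,c\rangle,-,\dots,-\rangle,-\rangle\\
t_4&=\langle-,\langle r_1,\dots,r_k\rangle,-\rangle\\
t_5&=\langle\langle c',-,-\rangle,-,-\rangle.
\end{aligned}$$

The middle entry of $t_3$ has length $k$. A set of ground terms is *closed* if it contains $t_0\sigma$ whenever it contains $t_1\sigma,\dots,t_5\sigma$. Put
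$$d=\langle\pi_0,\Delta,b\rangle,\qquad d'=\langle\langle\eta,\pi_0,\pi_0\rangle,\Delta,h\rangle,$$
and let $Z$ be the least closed set containing $d$. Every variable of $t_0$ occurs in a premise. Hence the members of $Z$, and the values of the substitutions producing them, are pure.

*Lemma* 3

If $M$ halts then $d'\in Z$. Otherwise some closed set $Y$ contains $d$ and every name, but not $d'$.

*Proof.* The groups $\{t_1,t_2,t_3\}$, $\{t_4\}$ and $\{t_5\}$ share no variables, and they determine the three entries of $t_0$ independently. Each group can be matched using $d$ alone.

Varying the second group shows that every rotation of $\Delta$ is the second entry of a member of $Z$. Varying the first then shows, by induction, that every pyramid is the first entry of a member of $Z$. If $M$ halts, match the first group with $d$, the second with the rotation preceding $\Delta$, and the third with a pyramid of apex $h$. This gives $d'$.

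If $M$ does not halt, let $Y$ consist of the names and of all triples whose entries are a pyramid, a rotation of $\Delta$, and the apex of some pyramid. This set is closed and contains $d$. By lemma 2 it omits $d'$. ∎

### Reduction to three literals

The five premises must now be checked by a clause with two. We store the steps of the check in a table inside the clause; compare the meta-interpreters of Devienne *et al.* (1996). A repeated variable selects the step. The large terms of the computation are kept out of the final conclusion, an aim we take from Marcinkowski and Pacholski (1992).

Let $u$ be the tuple of all variables of $t_0,\dots,t_5$. For $1\le j\le4$ put
$$call_j(t)=\langle z_1,z_2,z_3,z_4,z_j,t\rangle,$$
with new variables $z_1,\dots,z_4$ at each use. Put
$$\begin{aligned}
R_1&=\langle t_0,t_1,call_2(u)\rangle,&R_2&=\langle u,t_2,call_3(u)\rangle,\\
R_3&=\langle u,t_3,call_4(u)\rangle,&R_4&=\langle u,t_4,call_1(t_5)\rangle.
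\end{aligned}$$
With new variables $v_0,v_1,v_2$, let $C_M$ be the clause
$$P(call_1(v_1))\wedge P(v_2)\to P\langle R_1,R_2,R_3,R_4,\langle v_0,v_1,v_2\rangle,v_0\rangle.$$

Let $\tau$ send $v_1$ to $d'$, $v_2$ to $\langle o,d,d,d,o,d\rangle$, and every other variable to $o$. Write $C_M\tau$ as $B\wedge A\to G$. Thus
$$B=P\langle o,o,o,o,o,d'\rangle,\qquad A=P\langle o,d,d,d,o,d\rangle.$$
The tuple in $G$ begins with a triple, so $A$, $B$ and $G$ are distinct.

*Lemma* 4

(1) If $M$ halts, $G$ follows from $A$ by pure ground instances of $C_M$.

(2) Otherwise $C_M$ has a Herbrand model in which $A$ is true, $B$ and $G$ are false, and all three atoms of $C_M\theta$ are true for every naming $\theta$.

*Proof.* (1) Call a pure ground term $t$ *$j$-derivable* if some pure ground instance of $P(call_j(t))$ follows from $A$ by pure ground instances of $C_M$. The atom $A$ shows that $d$ is 1-derivable.

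Suppose that $t_1\sigma,\dots,t_5\sigma$ are 1-derivable. Form an instance of $C_M$ as follows. Use $\sigma$ on the variables of $u$. Give the $z$'s of the first premise the values witnessing that $t_4\sigma$ is 1-derivable. Give the $z$'s of $R_4$ the values witnessing that $t_5\sigma$ is 1-derivable. Make $\langle v_0,v_1,v_2\rangle$ equal to the resulting instance of $R_4$, and send the remaining variables to $o$.

Both premises of this instance have been derived. The fourth and fifth entries of its conclusion agree, and the last is $u\sigma$. So $u\sigma$ is 4-derivable.

The same step with $R_3$, using the witnesses for $t_3\sigma$ and $u\sigma$, shows that $u\sigma$ is 3-derivable. With $R_2$ it shows that $u\sigma$ is 2-derivable, and with $R_1$ that $t_0\sigma$ is 1-derivable. Hence every member of $Z$ is 1-derivable, and by lemma 3 so is $d'$.

The $z$'s of the first premise occur nowhere else in $C_M$. Changing $\tau$ on them to the values witnessing this last fact, we derive $G$.

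(2) Take $Y$ from lemma 3. Put $Y_1=Y$ and, for $j=2,3,4$,
$$Y_j=\{u\sigma\mid t_j\sigma,\dots,t_5\sigma\in Y\}.$$
Make $P\langle w_1,w_2,w_3,w_4,w,t\rangle$ false if, for some $j$, we have $w_j=w$ and $t\notin Y_j$. Make all other ground atoms true. Then a true instance of $P(call_j(t))$ has its last entry in $Y_j$.

Consider a ground instance $C_M\sigma$ with true premises, and suppose that $R_j\sigma=\langle v_0,v_1,v_2\rangle\sigma$. The first premise gives $t_j\sigma\in Y$. The second gives $t_{j+1}\sigma,\dots,t_5\sigma\in Y$: directly if $j=4$, and through $u\sigma\in Y_{j+1}$ otherwise. If $j>1$, then $v_0\sigma=u\sigma\in Y_j$. If $j=1$, then $v_0\sigma=t_0\sigma\in Y_1$, since $Y$ is closed. So the conclusion is true, and we have a model of $C_M$.

For $A$ only $j=1$ applies, and $d\in Y$, so $A$ is true. Since $d'\notin Y$, $B$ is false. For the first premise of $C_M\theta$ only $j=1$ applies, and the name $v_1\theta$ is in $Y$. The second premise is true because a name is not a tuple. Hence the conclusion of $C_M\theta$ is true also.

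Finally make $G$ false. An instance of $C_M$ with conclusion $G$ sends $v_1$ to $d'$, so its first premise is false. We therefore still have a model. The atoms of $C_M\theta$ are unaffected, because $G$ is pure and they are not. ∎

*Theorem* 1

It is undecidable whether a definite clause of three literals implies a ground definite clause of two literals. One monadic predicate symbol, one binary function symbol and one constant suffice.

*Proof.* By lemma 4, $C_M$ implies $A\to G$ iff $M$ halts. ∎

Neither length can be reduced. Implication by a clause of two literals is decidable (Schmidt-Schauß 1988), and a clause implies a single ground literal only if it subsumes it.

### One unary function symbol

Without a binary function symbol there are no tuples, and we use counters. By Minsky (1967) there is a fixed two-counter machine for which it is undecidable, given $c$, whether $Start(c,0)$ leads to $Halt(0,0)$. When it does, we say that the machine *accepts* $c$. Its rules have the forms
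$$Q(x,y)\to Q'(x+1,y),\qquad Q(x+1,y)\to Q'(x,y),\qquad Q(0,y)\to Q'(0,y),$$
or the corresponding forms for the second counter. We may assume that $Q\ne Q'$ in every rule.

Treat the states as dyadic predicate symbols. Write terms built from $a$ and one unary function symbol as numbers $i$, or as $x+i$ when they contain a variable. Number the rules $A_j\to B_j$ for $1\le j\le k$, writing rule $j$ in variables $x_j,y_j$. Represent the counter value $i$ by $\zeta+i$, where $\zeta=2k+2$; thus $\zeta$ replaces $0$ in the rules.

Take further dyadic symbols $Sw$ and $In$, and put $A_0=In(v,x_0)$ and $B_0=In(v,x_0+1)$. Let $\Gamma$ be the clause which denies the conjunction
$$Sw(0,v)\wedge\bigwedge_{j=0}^{k}\bigl(In(v+j,x_j)\wedge In(v+j,y_j)\wedge A_j\wedge\neg B_j\bigr).$$
As in the standard simulation of a union of conjunctive queries by one query, all brackets but one will be matched with dummy facts. Let $K_c$ consist of:

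(1) $Sw(0,i)$ for $0\le i\le k$;

(2) $In(i,2j)$ and $\neg In(i,1)$ for $0\le j\le k$, $0\le i\le2k$ and $i\ne k$;

(3) $A_j$ and $\neg B_j$ with $x_j=y_j=2j$, for $1\le j\le k$;

(4) $In(k,\zeta)$, $Start(\zeta+c,\zeta)$ and $\neg Halt(\zeta,\zeta)$.

An atom in (3) has an argument $2j$ or $2j+1$, and its other argument is one of these or $\zeta$. So it determines $j$, and it does not represent a configuration. It follows that $K_c$ is consistent. The number of its literals does not depend on $c$.

*Lemma* 5

$\Gamma\wedge K_c$ is inconsistent iff the machine accepts $c$.

*Proof.* Fix $j$. Put $v=k-j$, and put $x_i=y_i=2i$ for all $i\ne j$. Then $K_c$ makes $Sw(0,v)$ and all the other brackets true, so $\Gamma$ yields
$$In(k,x_j)\wedge In(k,y_j)\wedge A_j\to B_j.$$
For $j=0$ this gives $In(k,i)$ for all $i\ge\zeta$. The other values of $j$ then give every step of the machine. Acceptance therefore produces a contradiction.

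Suppose that $c$ is not accepted. Make true exactly the positive literals of $K_c$, the atoms $In(k,i)$ with $i\ge\zeta$, and the reachable configurations. This satisfies $K_c$. If the conjunction denied by $\Gamma$ held, we would have $v\le k$, and for $j=k-v$ we would have $x_j,y_j\ge\zeta$. But for such values the truth of $A_j$ implies that of $B_j$. ∎

### One clause or $n$ clauses

*Theorem* 2

There is a constant $m_0$ for which the following hold. In each case the data are over $V$, have $n$ observations, and have $Th$ empty.

(1) Let $p\ge1$, $q\ge2$ and $n\ge2$. No algorithm distinguishes the instances of $J(n,2)$ whose solutions have one clause from those whose solutions have $n$ clauses.

(2) Let $p\ge2$, $q=1$ and $n\ge2$. The same holds for $J(n,m_0)$.

(3) Let $q\ge2$ and $n\ge3$, and let $V$ have two predicate symbols of positive arity. No algorithm distinguishes the instances of $J^*(n,3)$ whose solutions have two clauses from those whose solutions have $n$ clauses.

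*Proof of* (1). Observe $C_M\tau$ at $\neg B$, so that the evidence is $A\wedge\neg G$. Take namings $\theta_2,\dots,\theta_n$ with no name in common, and observe each $C_M\theta_i$ at its conclusion.

If $M$ does not halt, $\{C_M\}$ is admissible by lemma 4(2).

Suppose that $M$ halts. A clause covering two observations subsumes every pure ground instance of $C_M$, by lemma 1. By lemma 4(1) it contradicts $A\wedge\neg G$. So an admissible set needs $n$ clauses.

*Proof of* (2). We first reduce lemma 5 to one dyadic symbol $P$. Number its predicate symbols $Q_1,\dots,Q_{\kappa-1}$, and take a new variable $w$. For a term $t$, let $\hat t$ be $x+\kappa i$ if $t$ is $x+i$, and $w+\kappa i$ if $t$ is the number $i$. Translate $Q_r(t,t')$ as $P(\hat t+r,\hat t'+r)$. Let $C$ be the translation of $\Gamma$ with the literal $\neg P(w,w+1)$ added.

Choose a multiple $\Lambda$ of $\kappa$ such that every number added to a variable, in $C$ or in the translation of $K_c$, is less than $\Lambda/2$. Choose substitutions $\theta_1,\dots,\theta_n$ sending the variables of $C$ to numbers of the form $2^r\Lambda$, with no number used twice. Let $\nu$ be a larger number of that form.

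Observe each $C\theta_i$ at $\neg P(w,w+1)\theta_i$. To the evidence of the first observation add $P(\nu,\nu+1)$ and the translation of $K_c$ with $w=\nu$. The number of literals in each $e_i$ is bounded by a constant $m_0$, independent of $c$ and $n$. The clause $C$ covers every observation.

Suppose that $c$ is not accepted. Make true exactly the positive evidence and the translations, with $w=\nu$, of the atoms true in the model of lemma 5. This satisfies $K$, since the clauses $C\theta_i$ use disjoint sets of numbers below $\nu$.

Suppose that an instance of $C$ were false. Every true atom except $P(\nu,\nu+1)$ has its arguments congruent modulo $\kappa$, so $w=\nu$. A true atom with first argument $\nu+\kappa i+r$, where $i\ge0$ and $0<r<\kappa$, is the translation of a true $Q_r$-atom. Apply this to the $Sw$-literal and then to the $In$-literals. It shows that $v$, and then every $x_j$ and $y_j$, has a value $\nu+\kappa i$ with $i\ge0$. The instance therefore comes from a false instance of $\Gamma$, which is impossible. So $\{C\}$ is admissible.

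Now suppose that $c$ is accepted. The refutation in lemma 5 translates into one using $K$ and instances $C\sigma$ in which all values are at least $\nu$. It suffices to show that $\inf\{C_i,C_j\}$ subsumes every such $C\sigma$ when $i\ne j$. We may assume $i\ge2$, so that $C_i=C\theta_i$.

An argument in $C_i$ has the form $t=x\theta_i+l$, where $x+l$ is the corresponding term of $C$. An argument in $C_j$ has the form $u=2^r\Lambda+l'$, where $2^r\Lambda$ is not a value of $\theta_i$. Both $l$ and $l'$ are less than $\Lambda/2$. Thus $t\ne u$, and
$$t\sqcap u=z+\min(t,u),$$
where the variable $z$ corresponds to the difference $t-u$.

The multiple of $\Lambda$ nearest to $t-u$ is $x\theta_i-2^r\Lambda$. A non-zero difference of powers of two determines both powers, so $t-u$ determines $x$. We may therefore substitute for $z$ the non-negative number
$$\max(t-u,0)+x\sigma-x\theta_i.$$
This turns $t\sqcap u$ into $x\sigma+l$, and so maps $\inf\{C_i,C_j\}$ into $C\sigma$. Hence an admissible set needs $n$ clauses.

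*Proof of* (3). To *tag* an atom $P(t)$ with $w$ is to replace it by $P\langle w,t\rangle$. For a clause $E$, obtain $E^+$ by tagging every atom with a new variable $x_0$ and adding the literal $F(x_0)$.

Observe $n-1$ named instances of $C_M^+$, with no name in common, at their $F$-literals. The last observation has fact $\neg F(o)$. Its evidence is $A\wedge\neg G$, tagged with $o$. These data are separated. By S, the last observation needs a clause of its own.

If $M$ does not halt, make $F$ false at $o$ alone. Give $P\langle o,t\rangle$ the value that $P(t)$ has in lemma 4(2), and give atoms with other tags the values demanded by the evidence. This shows that $\{C_M^+,C_n\}$ is admissible.

If $M$ halts, a clause covering two of the first $n-1$ observations subsumes all pure ground instances of $C_M^+$. Those with $x_0=o$ contradict the last observation, by lemma 4(1). So $n$ clauses are needed. ∎

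### Less evidence and more observations

With less evidence we divide the computation between two clauses of two literals. Such pairs are undecidable by Schmidt-Schauß (1988). Here they must also have a common instance and be compatible with the observations that generate them.

Return to coded terms. Represent the counter machine's states by distinct pure ground terms, its numbers by $o,\langle o\rangle,\langle\langle o\rangle\rangle,\dots$, and its configurations by triples. Let $\alpha$ represent $Start(c,0)$ and $\omega$ represent $Halt(0,0)$.

Form a table $T_1,\dots,T_k$. Its first entry is $\langle y,\alpha\rangle$ and its last is $\langle z,z\rangle$. The others are the rules, each written $\langle\text{left side},\text{right side}\rangle$ in variables $x',y'$. Put
$$\begin{aligned}
U&:\quad P\langle x,\langle x,y\rangle,r_2,\dots,r_k\rangle\to P\langle y,T_1,\dots,T_k\rangle,\\
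W&:\quad P\langle x,r_1,r_2,\dots,r_k\rangle\to P\langle x,r_2,\dots,r_k,r_1\rangle.
\end{aligned}$$

For a configuration $\gamma$, obtain $T_j^\gamma$ by sending $y,z$ to $\gamma$ and $x',y'$ to $o$. Put
$$X_\gamma=P\langle\gamma,T_k^\gamma,T_1^\gamma,\dots,T_{k-1}^\gamma\rangle,\qquad X'_\gamma=P\langle\gamma,T_1^\gamma,\dots,T_k^\gamma\rangle.$$
Since $T_k^\gamma=\langle\gamma,\gamma\rangle$, the clause $X_\gamma\to X'_\gamma$ is an instance of both $U$ and $W$. Since $\alpha\ne\omega$, we have $X_\omega\ne X'_\omega$.

*Lemma* 6

(1) If $c$ is accepted, $X'_\omega$ follows from $X_\alpha$ by pure ground instances of $U$ and $W$. If also $\theta$ is a naming of $U$ with $y\theta$ higher than $x\theta$, then $X'_\omega$ follows from the conclusion of $U\theta$ by such instances and one instance of $U$ of the kind allowed in lemma 1.

(2) Otherwise $U$ and $W$ have a Herbrand model in which $X_\alpha$, $X'_\alpha$ and all atoms of named instances of $U$ and $W$ are true, while $X_\omega$, $X'_\omega$ and $P(t)$ for every name $t$ are false.

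*Proof.* (1) Let $\alpha=\gamma_0,\dots,\gamma_l=\omega$ be the computation. For $i<l$ choose a pure ground instance $G_i$ of the conclusion of $U$, with $y=\gamma_i$, whose table contains $\langle\gamma_i,\gamma_{i+1}\rangle$. Put $G_l=X'_\omega$.

From $G_i$, use $W$ to bring that entry to the front, and then use $U$ to obtain $G_{i+1}$. This is possible because $x',y',z$ do not occur in the premise of $U$.

We obtain $G_0$ from $X_\alpha$ by $U$, with $x=y=\alpha$. We also obtain it from the conclusion of $U\theta$, by taking $x=y\theta$, $y=\alpha$ and $r_j=T_j\theta$. These values meet the condition of lemma 1.

(2) Let $S$ be the set of ground terms from which $\omega$ cannot be reached by zero or more ground instances of the machine's rules. It contains $\alpha$ and every name, but not $\omega$. Call a term *safe* unless it is $\langle t,t'\rangle$ with $t\in S$ and $t'\notin S$. Every ground instance of every $T_j$ is safe.

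Make true exactly the atoms $P\langle t,w_1,\dots,w_k\rangle$ with $t\in S$ and all $w_j$ safe. Then $W$ holds. If the premise of an instance of $U$ is true, its value of $y$ is in $S$, so $U$ holds too. The stated truth values follow from the definition. ∎

*Theorem* 3

If $p\ge1$ and $q\ge2$, then $J(3,1)$ is unsolvable. If moreover $V$ has two predicate symbols of positive arity, then $J^*(4,2)$ and $J^*(5,1)$ are unsolvable.

*Proof.* Different observations will use different names. Call an observation *isolated* in $H$ if no clause of $H$ covers both it and another. If a named instance of a clause is not isolated, then $H$ implies all the instances of that clause described in lemma 1.

*The case $J(3,1)$.* Observation 1 is $X_\omega\to X'_\omega$, observed at $\neg X_\omega$. Observations 2 and 3 are named instances of $U$ and $W$, observed at their conclusions. In naming $U$, make $y$ higher than $x$.

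If $c$ is not accepted, $\{U,W\}$ is admissible, with complexity 2 and power at least 4. If $c$ is accepted, lemma 6(1) shows that observation 2 or 3 is isolated in every admissible set. Such a set has at least two clauses, and with exactly two its power is at most $1+2$. So any solution reveals whether $c$ is accepted.

*The case $J^*(4,2)$.* Observation 1 is $(X_\omega\to X'_\omega)^+$ with $x_0=[o,o]$. Observations 2 and 3 are named instances of $U^+$ and $W^+$. All three are observed at their $F$-literals. Observation 4 has fact $\neg F(o)$ and evidence $X_\alpha\wedge\neg X'_\omega$, tagged with $o$.

If $c$ is not accepted, transfer the model of lemma 6(2) as in theorem 2(3). Then $\{U^+,W^+,C_4\}$ is admissible, with complexity 3 and power at least 5. If $c$ is accepted, observation 2 or 3 is isolated, and by S so is observation 4. An admissible set then has at least three clauses, and with exactly three its power is at most $1+1+2$.

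*The case $J^*(5,1)$.* Obtain $U'$ and $W'$ by changing $P$ to $F$ in the conclusions of $U$ and $W$. Let $I$ be $F(x)\to P(x)$.

Observation 1 is the common instance of $U'$ and $W'$ corresponding to $X_\alpha\to X'_\alpha$. Observations 2 and 3 are named instances of $U'$ and $W'$. Observation 4 is the instance of $I$ with conclusion $X'_\omega$, and observation 5 is a named instance of $I$. All are observed at their $F$-literals.

If $c$ is not accepted, interpret $F$ like $P$ in lemma 6(2). Then $\{U',W',I\}$ is admissible, with complexity 3 and power at least 6.

If $c$ is accepted, one of observations 2, 3 and 5 is isolated, since the pure ground instances of $U'$, $W'$ and $I$ yield those of $U$ and $W$. By S, no clause covers one of the first three observations and one of the last two. An admissible set therefore has at least three clauses. With exactly three, its power is at most $1+2+2$ if observation 2 or 3 is isolated, and at most $3+1+1$ if observation 5 is. ∎

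## COMPUTATION

### Three consistency tests

The third test below extends the decidable case of Schmidt-Schauß (1988) from one implication to a cycle of two.

*Lemma* 7

Let $K$ be a consistent finite set of ground literals and $H$ a finite set of clauses. Consistency of $H\wedge K$ is decidable in each of the following cases.

(1) Every clause of $H$ has at most one literal.

(2) No predicate symbol occurs in $H$ with both signs.

(3) $H$ is one implication between atoms, or a pair $Q(\cdots)\to F(\cdots)$ and $F(\cdots)\to Q(\cdots)$ with $Q\ne F$.

*Proof.* (1) Look for the empty clause, or for two literals of opposite sign whose atoms unify after renaming apart.

(2) Give each ground atom not fixed by $K$ the value favoured by the sign of its predicate symbol in $H$. This satisfies $H$ unless some clause subsumes the negation of $K$, in which case $H\wedge K$ is inconsistent.

(3) There is an inconsistency iff a chain of ground instances leads from an atom asserted by $K$ to an atom denied by $K$. With one implication $E$, the sequence of clauses used is $E^k$. With two, $E$ and $E'$, it belongs to one of the families $(EE')^k$, $(E'E)^k$, $(EE')^kE$ and $(E'E)^kE'$.

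Fix a family. Let $A_k\to B_k$ be the most general composite of its $k$th non-empty sequence, computed by unification. The ends of the corresponding ground chains are exactly the ground instances of this composite.

Each sequence is both a prefix and a suffix of the next. So $A_{k+1}$ is an instance of $A_k$, and $B_{k+1}$ of $B_k$, and the sizes of the atoms never decrease. Also, each sequence is obtained from the last by appending a fixed word, so each composite determines the next up to renaming.

Generate composites until one fails to exist, contains an atom larger than every atom of $K$, or repeats an earlier one up to renaming. One of these must happen, and no later composite can give a new contradiction. Test those generated against $K$. ∎

### The boundary of solvability

*Theorem* 4

(1) Problem $J$ over $V$ is solvable iff $pq\le1$.

(2) If $p\ge1$ and $q\ge2$, then $J(n,m)$ over $V$ is solvable iff $(n-1)m\le1$.

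(3) If $q\ge2$ and $V$ has two predicate symbols of positive arity, then $J^*(n,m)$ over $V$ is solvable iff $(n-2)m\le2$.

The solvable cases of (2) and (3) are solvable over every vocabulary.

*Proof.* Necessity. Part (1) follows from theorem 2. The minimal pairs $(n,m)$ violating the inequality in (2) are $(2,2)$ and $(3,1)$. Those for (3) are $(3,3)$, $(4,2)$ and $(5,1)$. Theorems 2 and 3 cover all five.

Sufficiency. By G2 it is enough to decide whether a given set of clauses $\inf S$ is consistent with $K$. Clauses with $|S|=1$ follow from $K$ and may be ignored.

(1) If $p=0$ the question is propositional. If $q=0$ the Herbrand universe is finite, as Plotkin observed. If $p=q=1$ we use the theorem of Löb and Gurevich: satisfiability is decidable for first-order sentences without equality whose predicate and function symbols have arity at most one (see Börger, Grädel and Gurevich 1997).

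(2) If $n=1$ there is nothing to test. If $m=0$, use lemma 7(1). If $(n,m)=(2,1)$, there is one clause to test, and we use the following remark.

A least generalization of clauses with at most two literals falls under lemma 7(2) or 7(3), as does any instance of it. For if a predicate symbol occurs in it with both signs, each of the given clauses consists of one positive and one negative literal with that symbol. The least generalization is then a single implication.

(3) By S, reject any set containing a clause that covers facts of opposite signs. Every other $\inf S$ has exactly one $F$-literal.

We may now eliminate $F$, replacing the clauses and facts by all their resolvents upon $F$. This does not affect consistency: in a Herbrand model of the resolvents and the evidence, no ground $F$-atom is required to be both true and false.

If $n\le2$, or if all facts have the same sign, there are no resolvents. If $m=0$, every resolvent is empty.

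Suppose that $n=3$ and $m\le2$, with facts of both signs. There is at most one clause to test, and one fact of the opposite sign. So there is at most one resolvent. It is an instance of the least generalization of two clauses with at most two literals, and the remark in (2) applies.

There remains $(n,m)=(4,1)$. If the clauses to be tested all contain $F$ with the same sign, the resolvents have at most one literal, and lemma 7(1) applies. Otherwise there are two facts of each sign, and the clauses are
$$F(\cdots)\vee L\qquad\text{and}\qquad\neg F(\cdots)\vee L',$$
where $L$ or $L'$ may be absent. If $L$ and $L'$ have the same predicate symbol $Q$ and opposite signs, apply lemma 7(3) to these two clauses and $K$, reversing the sign of $Q$ throughout if necessary. In every other case the resolvents fall under lemma 7(2). ∎

The boundary in part (1) is the one Gurevich found for satisfiability of arbitrary universal sentences (see Börger, Grädel and Gurevich 1997). Theorem 2 shows that it is already reached by the least generalization of two observations, tested against those observations alone.

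### What a program cannot do

Suppose that $pq\ge2$ and that a program always halts with an admissible hypothesis. For every $n\ge2$ there are $n$ observations, explained by one clause, on which it returns at least $n$ clauses. Otherwise it would make the distinction excluded by theorem 2. In the worst case, then, no such program does better than listing the data.

Plotkin also considered searching for a contradiction only up to a given level. Theorem 2 shows that, when $pq\ge2$, no level computable from the data makes this test exact, even for two observations.

The two literals of evidence in theorem 2(1) cannot be reduced to one, whatever the value of $n$. With one literal, the remark in the proof of theorem 4(2) decides whether $\inf\{C_1,\dots,C_n\}$ is consistent with $K$, and hence whether one clause suffices.

## CONCLUSIONS

Over a fixed vocabulary, problem $J$ is either solvable or so hard that one clause cannot be told from $n$. Given a function symbol of arity at least two and the predicate symbols specified in theorem 4, we know exactly which bounds on observations and evidence make it solvable, with or without Plotkin's restrictions.

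Two questions are not settled here. When $q=1$ and $p\ge2$, we have shown that a constant amount of evidence gives unsolvability, but have not found the least such amount. Also, the three cases of theorem 3 use Plotkin's preference for greater power, whereas theorem 2 uses complexity alone. The boundary may move at those three points if power is disregarded.
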